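# Composition of Power-Law Spectra in Deep Matrix Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

A power-law layer is a $d\times d$ matrix whose singular values are proportional to $i^{-\alpha}$. This paper determines what the exponents of such layers permit for their product. We first solve a more general problem: for layers with log-convex singular values, the determinant identity and the Thompson–Freede inequalities characterize all spectra of the product. Horn's recursion is then unnecessary. For two layers with the same spectrum, this characterization holds only if that spectrum is log-convex.

For power laws we obtain the exact interval of attainable end-to-end exponents at every width and depth. For fixed layer exponents it converges to $[\max_k\alpha_k,\sum_k\alpha_k]$ as $d\to\infty$. The layers can compose to a multiple of an isometry once $\sum_k\alpha_k/\max_k\alpha_k$ reaches $\log d+o(1)$, and never when this ratio is at most $\log d$. For equal exponents the threshold is given exactly by one factorial inequality. Finally, we determine the order of the largest effective rank of the product. It grows polynomially in $d$ even when every layer has bounded effective rank.

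## 1. Introduction

A deep network transports perturbations through a product of layer matrices,
$$J=W_L\cdots W_1,\qquad W_k\in\mathrm{GL}(d,\mathbb R).$$
Motivated by heavy-tailed spectra in trained networks [17], Liu et al. [15] model each layer by a point on the *Cartan power-law orbit*, where $\sigma_i(W_k)=C_ki^{-\alpha_k}$. They bound the variation of $\alpha_k$ with depth and the effective ranks of individual layers. The spectrum of $J$ is not determined there.

We ask how this orbit behaves under composition. **Given the layer exponents, which spectra can $J$ have, and which points of the orbit can it reach?** The point of exponent zero is of special interest, since it represents dynamical isometry [18] up to scale.

For arbitrary spectra this is the multiplicative form of Horn's problem [10], solved by Klyachko and Knutson–Tao [12, 13, 14]; see [1, 6] for real matrices. That solution is a recursively defined list of exponentially many inequalities. Thompson and Freede [19] had earlier found an explicit subfamily, which is insufficient in general even for $d=3$. Explicit complete descriptions are known when the two logarithmic spectra are arithmetic progressions, by Berenstein–Zelevinsky [4] and Biswal–Jeralds [5]; see also [7]. Our first theorem covers all convex sequences and any number of factors. To our knowledge, neither this theorem nor its consequences below have appeared before.

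The argument has the form
$$
\begin{gathered}
\text{decreasing spectral gaps}\ \Longrightarrow\ \text{Thompson–Freede inequalities suffice},\\
\text{proportional, log-convex gaps}\ \Longrightarrow\ \text{consecutive rank windows suffice},\\
\text{power laws}\ \Longrightarrow\ \text{an explicit exponent interval and a depth threshold}.
\end{gathered}
$$
The convexity hypothesis was suggested by the work of Wang and Wang [20] on a commutative analogue: coupling random variables with monotone densities so that their sum is constant. Spectra of random products in network models are studied in, for example, [8, 9]. Our statements are deterministic and range over all choices of singular vectors.

### 1.1 Notation for the main statements

Throughout, $d\ge2$, $L\ge2$, and logarithms are natural. Put
$$\ell(W):=(\log\sigma_1(W),\dots,\log\sigma_d(W)).$$
A matrix has *exponent* $\alpha\ge0$ if $\sigma_i(W)=Ci^{-\alpha}$ for some $C>0$. Exponents, condition numbers and effective ranks are scale invariant. All statements about them therefore apply under the normalization $\|W_k\|_F^2=d$ of [15]. Layer exponents are assumed positive.

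| Object | Definition | Meaning for the chain |
|---|---|---|
| Largest exponent | $\alpha_*=\max_k\alpha_k$ | Decay of the steepest layer |
| Total exponent | $A=\sum_k\alpha_k$ | Decay of a fully aligned product |
| Effective depth | $N=A/\alpha_*$ | Equals $L$ for equal exponents |
| Exponent set | $\mathcal E_d$, Definition 4.1 | Orbit points that $J$ can reach |
| Effective rank | $R_\varepsilon(J)$, Definition 5.1 | Number of directions carrying most of the energy |

## 2. Geometric setup: product spectra, partitions, and Horn inequalities

**Definition 2.1 (Attainable spectra and Horn tuples).** For nonincreasing $a^1,\dots,a^L\in\mathbb R^d$, let
$$\mathcal H(a^1,\dots,a^L):=\{\ell(W_L\cdots W_1):\ W_k\in\mathrm{GL}(d,\mathbb R),\ \ell(W_k)=a^k\}.$$
For $1\le n\le d$, let $\mathcal P_n$ be the set of integer partitions $d-n\ge\mu_1\ge\dots\ge\mu_n\ge0$. For $\mu\in\mathcal P_n$ put
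$$a[\mu]:=\sum_{s=1}^n a_{n+1-s+\mu_s}.$$
Call $(\mu^1,\dots,\mu^L;\pi)\in\mathcal P_n^{L+1}$ a *Horn tuple* if there are $n\times n$ Hermitian matrices with spectra $\mu^k$ whose sum has spectrum $\pi$.

We use the solution of Horn's problem in the following form.

**Theorem 2.2 (Horn's problem; [1, Theorem 4.2], [3, Theorem 2.1 and Corollary 2.2]).** *For nonincreasing $c\in\mathbb R^d$, the following are equivalent.*

- **(H1)** $c\in\mathcal H(a^1,\dots,a^L)$.
- **(H2)** *There are Hermitian matrices with spectra $a^k$ whose sum has spectrum $c$.*
- **(H3)** *The trace identity $\sum_ic_i=\sum_{k,i}a_i^k$ holds, and $c[\pi]\le\sum_ka^k[\mu^k]$ for every $n$ and every Horn tuple.*

In particular, the admissible tuples $(a^1,\dots,a^L;c)$ form a closed convex cone that is invariant under permutations of the layers.

Write $\prec$ for majorization. By Ky Fan's inequality, every Horn tuple satisfies
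$$\pi\prec\mu^1+\dots+\mu^L. \tag{1}$$
Conversely, diagonal matrices show that a tuple with $\pi=\sum_k\mu^k$ is a Horn tuple. Substituting $p_k^{(y)}=\mu^k_{n+1-y}$ puts the corresponding inequalities in the following form.

**Definition 2.3 (Thompson–Freede inequalities).** For $p\in\mathbb Z_{\ge0}^L$ write $|p|=\sum_kp_k$. The *Thompson–Freede inequalities* are
$$\sum_{y=1}^n c_{y+|p^{(y)}|}\le\sum_{k=1}^L\sum_{y=1}^n a^k_{y+p_k^{(y)}}, \tag{2}$$
where $p^{(1)}\le\dots\le p^{(n)}$ coordinatewise in $\mathbb Z_{\ge0}^L$ and $n+|p^{(n)}|\le d$. Those with $p^{(y)}$ independent of $y$ are the *window inequalities*.

## 3. Convex spectra: column redistribution, completeness, and rank windows

### 3.1 Completeness of the Thompson–Freede inequalities

**Definition 3.1 (Convex spectrum).** A nonincreasing vector $a$ is *convex* if its gaps $\delta_i=a_i-a_{i+1}$ are nonincreasing. For $a=\ell(W)$ this means $\sigma_i^2\le\sigma_{i-1}\sigma_{i+1}$.

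**Lemma 3.2 (Column redistribution).** *Let $a^1,\dots,a^L$ be convex, and let $\mu^1,\dots,\mu^L,\pi\in\mathcal P_n$ satisfy (1). Then there are $\nu^1,\dots,\nu^L\in\mathcal P_n$ with*
$$\sum_k\nu^k=\pi,\qquad \sum_ka^k[\nu^k]\le\sum_ka^k[\mu^k].$$

*Proof.* The case $n=d$ is trivial, so let $r=d-n\ge1$. Denote the gaps of $a^k$ by $\delta_i^k$ and conjugation of partitions by a prime. For $1\le j\le r$ and integers $0\le h\le n$, define
$$\phi_{kj}(h):=\sum_{s=1}^h\delta^k_{n+j-s},$$
and interpolate linearly on $[0,n]$. The summands are nondecreasing in $s$, so $\phi_{kj}$ is convex. Telescoping along the rows of $\mu^k$ and then summing by columns gives
$$a^k[0]-a^k[\mu^k]=\sum_{s=1}^n\sum_{j=1}^{\mu^k_s}\delta^k_{n+j-s}=\sum_{j=1}^r\phi_{kj}\big((\mu^k)'_j\big). \tag{3}$$
Consider the convex function $\Phi(h)=\sum_{k,j}\phi_{kj}(h_{kj})$ on $[0,n]^{L\times r}$ and the array $h_{kj}=(\mu^k)'_j$.

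The decreasing rearrangement of $h$ is $(\sum_k\mu^k)'$. Conjugation reverses majorization, so (1) gives $h\prec\pi'$, with $\pi'$ padded by zeros to length $Lr$. By Rado's theorem [16], $h$ is a convex combination of permutations of $\pi'$. One of these permutations, say $\tilde h$, therefore satisfies $\Phi(\tilde h)\ge\Phi(h)$.

Since $\tilde h$ is integral,
$$\Phi(\tilde h)=\sum_{k=1}^L\sum_{s=1}^n\ \sum_{j:\ \tilde h_{kj}\ge s}\delta^k_{n+j-s}.$$
For each $k$, sort $(\tilde h_{kj})_j$ into nonincreasing order. Each innermost index set becomes an initial segment of the same size. Because $\delta^k_{n+j-s}$ is nonincreasing in $j$, sorting does not decrease $\Phi$.

Let $(\nu^k)'$ be the $k$th sorted sequence. The columns of all the $\nu^k$ together are exactly the columns of $\pi$, so $\sum_k\nu^k=\pi$. Identity (3), applied to $\mu^k$ and to $\nu^k$, gives the inequality. ∎

**Theorem 3.3 (Horn's problem for convex spectra).**

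- **(T1) Completeness.** *Let $a^1,\dots,a^L$ be convex. A nonincreasing vector $c$, not necessarily convex, lies in $\mathcal H(a^1,\dots,a^L)$ if and only if it satisfies the trace identity and (2).*
- **(T2) Necessity of convexity.** *If $a$ is nonincreasing but not convex, then the trace identity and (2) do not characterize $\mathcal H(a,a)$.*

*Proof.* For (T1), necessity is part of Theorem 2.2. Conversely, assume the trace identity and (2), and take a Horn tuple. With $\nu^k$ from Lemma 3.2,
$$c[\pi]\le\sum_ka^k[\nu^k]\le\sum_ka^k[\mu^k].$$
Thus (H3) holds.

For (T2), choose $i$ such that $(u,v,w)=(a_i,a_{i+1},a_{i+2})$ satisfies $m:=(u+w)/2<v$. Let $c=2a$ outside these three positions, and set
$$(c_i,c_{i+1},c_{i+2})=(v+m,\ v+m,\ 2m).$$
Then $c$ is nonincreasing and has the required trace. For $n=i+1$, the Horn tuple $((1),(1);(1,1))$ requires $c_{i+1}+c_{i+2}\le4m$. This fails, so $c\notin\mathcal H(a,a)$.

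It remains to verify (2). For $d=3$, the inequalities with $n<3$ are
$$c_1\le2u,\qquad c_2\le u+v,\qquad c_3\le\min\{u+w,2v\},$$
$$c_1+c_2\le2u+2v,\qquad c_1+c_3\le2u+v+w,\qquad c_2+c_3\le u+2v+w.$$
All follow from $m<v\le u$.

For general $d$, restore the other entries of $a$ and $c$ one at a time. Suppose first that a last entry $c_d=2a_d$ is appended. It can occur in (2) only in the term $y=n$, where it is at most the corresponding right-hand term. The terms not involving $c_d$ form an inequality of the smaller system.

Suppose next that a first entry $c_1=2a_1$ is prepended. If $p^{(1)}=0$, the terms with $y=1$ cancel, and the remainder is an inequality of the smaller system. Otherwise we may assume $p_1^{(1)}\ge1$. The inequality of the smaller system for the chain $p^{(y)}-(1,0)$ reads, in the new indexing,
$$\sum_yc_{y+|p^{(y)}|}\le\sum_y\big(a_{y+p_1^{(y)}}+a_{y+p_2^{(y)}+1}\big).$$
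This implies (2), since $a$ is nonincreasing. ∎

**Remark 3.4 (Littlewood–Richardson coefficients).** Let $\lambda,\mu,\nu$ be partitions padded to length $d$, with $\lambda$ and $\mu$ convex. By saturation [14], $c_{\lambda\mu}^\nu>0$ is equivalent to $\nu\in\mathcal H(\lambda,\mu)$. It is therefore equivalent to $|\nu|=|\lambda|+|\mu|$ together with (2).

### 3.2 Reduction to windows along a Cartan ray

The next proof uses the simplest case of the variation-diminishing principle [11], which we verify directly.

**Theorem 3.5 (Window reduction).** *Let $x\in\mathbb R^d$ have sum zero and positive, nonincreasing, log-convex gaps $\delta_i$. For $\alpha_k,\gamma\ge0$, one has $\gamma x\in\mathcal H(\alpha_1x,\dots,\alpha_Lx)$ if and only if*
$$\gamma\sum_{y=1}^nx_{y+|p|}\le\sum_k\alpha_k\sum_{y=1}^nx_{y+p_k} \tag{4}$$
*for all $n\ge1$ and $p\in\mathbb Z_{\ge0}^L$ with $n+|p|\le d$.*

*Proof.* Put $E_y(p)=\gamma x_{y+|p|}-\sum_k\alpha_kx_{y+p_k}$. By Theorem 3.3, it suffices to show that for each $n$ the sum $\sum_yE_y(p^{(y)})$ is maximized by a constant chain.

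Suppose a chain has adjacent maximal runs with distinct values $p\le q$. For $1\le y\le n$,
$$D(y):=E_y(q)-E_y(p)=\sum_{u=0}^{|q|-1}f(u)\delta_{y+u},$$
where
$$f(u)=\sum_k\alpha_k\mathbf 1_{\{p_k\le u<q_k\}}-\gamma\mathbf 1_{\{u\ge|p|\}}.$$
For $u<|p|$ we have $f(u)\ge0$. For $u\ge|p|$ all the conditions $p_k\le u$ hold, so $f$ is nonincreasing there. Hence there is $u_0\in\{0,\dots,|q|-1\}$ with $f(u)\ge0$ for $u<u_0$ and $f(u)\le0$ for $u>u_0$.

By log-convexity, $\delta_{y+u}/\delta_{y+u_0}$ is nonincreasing in $y$ for $u<u_0$ and nondecreasing in $y$ for $u>u_0$. Therefore $D(y)/\delta_{y+u_0}$ is nonincreasing.

If $D\ge0$ at the last position of the $p$-run, then $D\ge0$ on that whole run, and we replace $p$ by $q$. Otherwise $D<0$ on the whole $q$-run, and we replace $q$ by $p$. In both cases the chain remains admissible, the sum does not decrease, and the number of runs drops by one. Iteration ends at a constant chain. ∎

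## 4. Main result: the composition law on the power-law orbit

### 4.1 The interval of end-to-end exponents

**Definition 4.1 (Exponent set and auxiliary functions).** Let $\mathcal E_d$ be the set of $\gamma\ge0$ such that some chain with layer exponents $\alpha_1,\dots,\alpha_L$ has a product of exponent $\gamma$. Define
$$F(t):=\log\Gamma(t+1),\qquad \beta:=\frac{\log d!}{d},\qquad \kappa:=\log d-\beta,$$
$$X(t):=t\beta-F(t),\qquad B_n(t):=F(n+t)-F(n)-F(t).$$
For integers $1\le r<d$, put
$$T_r:=\max_{|p|=r}\sum_k\alpha_kB_{d-r}(p_k).$$

For integers $n,p\ge0$ one has $B_n(p)=\log\binom{n+p}{p}=\sum_{s=1}^p\log(1+n/s)$. Thus $T_r$ is simply the sum of the $r$ largest among the numbers
$$\alpha_k\log\Big(1+\frac{d-r}{s}\Big),\qquad 1\le k\le L,\quad s\ge1.$$

We use repeatedly that $F''(t)=\sum_{j\ge1}(t+j)^{-2}$ is positive and decreasing for $t>-1$. In particular, $X$ vanishes at $0$ and $d$ and is positive in between. Also $X(d-1)=\kappa$, and $0<\kappa<1$ because $(d/e)^d<d!<d^d$.

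**Theorem 4.2 (Exact composition law).** *For every width, depth and exponent profile, $\mathcal E_d=[\gamma_-,A]$, where*
$$\boxed{\ \gamma_-=\max\left\{0,\ \max_{1\le r<d}\frac{T_r-A\,X(d-r)}{X(r)}\right\}.\ } \tag{5}$$
*Moreover, $\gamma_-\le\alpha_*$.*

*Proof.* Put $x_i=\beta-\log i$. After rescaling to $|\det W|=1$, a matrix has exponent $\alpha$ exactly when $\ell(W)=\alpha x$. The gaps
$$\delta_i=\int_0^1\frac{dt}{i+t}$$
are positive and decreasing. They are log-convex, being a mixture of log-convex sequences. Since $\sum_{y\le n}x_{y+p}=X(n)-B_n(p)$, Theorem 3.5 says that $\gamma\in\mathcal E_d$ exactly when
$$\sum_k\alpha_kB_n(p_k)-\gamma B_n(|p|)\le(A-\gamma)X(n)\qquad(n+|p|\le d). \tag{6}$$

*Step 1: exponents $\gamma\le\alpha_*$.* Choose $k$ with $\alpha_k=\alpha_*$. Increasing $p_k$ by one changes the left side of (6) by
$$\alpha_*\log\Big(1+\frac n{p_k+1}\Big)-\gamma\log\Big(1+\frac n{|p|+1}\Big)\ge0.$$
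It therefore suffices to take $|p|=r:=d-n$, and the case $r=0$ is trivial. Since $B_n(r)-X(n)=X(r)$, the remaining inequalities are
$$\gamma X(r)\ge T_r-AX(d-r)\qquad(1\le r<d).$$
So $\gamma\in[0,\alpha_*]$ is attainable if and only if $\gamma\ge\gamma_-$.

*Step 2: $x\in\mathcal H(x,x)$.* Apply Step 1 with $L=2$ and $\alpha_1=\alpha_2=\gamma=1$. For integer $n$, the function $B_n(t)=\sum_{y\le n}\log(1+t/y)$ is concave, so $T_r\le2B_{d-r}(r/2)$. It suffices to prove that
$$\varphi(t):=X(2t)+2X(d-2t)-2B_{d-2t}(t)=2X(d-t)+2F(t)-F(2t)$$
is nonnegative on $[0,d/2]$. Both endpoint values are zero. Splitting the series for $F''(2t)$ by parity gives
$$4F''(2t)=F''(t)+F''(t-\tfrac12)\ge2F''(t).$$
Hence $\varphi''(t)\le-2F''(d-t)<0$, and $\varphi\ge0$.

*Step 3: the whole interval.* Trivially $x\in\mathcal H(x,0)$. By Step 2 and convexity of the Horn cone,
$$\alpha_*x\in\mathcal H(\alpha_*x,\alpha x)\qquad(0\le\alpha\le\alpha_*).$$
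By conjugation, the first summand in (H2) can be any prescribed Hermitian matrix with spectrum $\alpha_*x$. Start with the steepest layer and add the other summands one at a time, keeping the spectrum of the partial sum equal to $\alpha_*x$. This proves $\alpha_*\in\mathcal E_d$, and Step 1 gives $\gamma_-\le\alpha_*$.

Aligned diagonal layers attain $A$. Inequality (6) with $n=1$ and $p=0$ excludes every larger value. Since $\mathcal E_d$ is convex, it equals $[\gamma_-,A]$. ∎

**Remark 4.3 (Small widths).** For $d=2$, formula (5) is the polygon inequality $\gamma_-=(2\alpha_*-A)_+$, so two layers of equal exponent $\alpha$ can cancel. For $d=3$, the same two layers have $\gamma_-\approx0.38\,\alpha$. Cancellation fails because the inverse of a power-law matrix is no longer a power-law matrix.

### 4.2 The depth threshold for isometry

The product can be a multiple of an orthogonal matrix exactly when $\gamma_-=0$. The next lemma bounds the numerator in (5) using only the effective depth.

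**Lemma 4.4 (Effective-depth bound).** *For $1\le M\le N$ and real $r\in[0,d]$, put*
$$h_M(r):=B_{d-r}(r/M)-X(d-r)=F(d-r+r/M)-F(r/M)-(d-r)\beta.$$
*Then $T_r-AX(d-r)\le A\,h_M(r)$ for integers $1\le r<d$. If $h_M(r_0)\le0$ for some real $r_0\in(0,d)$, then $h_M\le0$ on $[r_0,d]$.*

*Proof.* Let $n=d-r$ and $|p|=r$. The function $B_n$ is increasing and concave, and $\sum_k\alpha_kp_k/A\le r/M$. Jensen's inequality gives $\sum_k\alpha_kB_n(p_k)\le AB_n(r/M)$, which is the first claim.

Next, $h_M(0)=h_M(d)=0$, and
$$h_M'''(r)=-(1-M^{-1})^3F'''(d-r+r/M)-M^{-3}F'''(r/M)>0.$$
Suppose $h_M(r_1)>0$ for some $r_1\in(r_0,d)$. The mean value theorem gives $t_1<t_2<t_3$ with $h_M'(t_1)\le0$, $h_M'(t_2)>0$ and $h_M'(t_3)<0$. This contradicts the convexity of $h_M'$. ∎

**Definition 4.5 (Critical depth).** For $d\ge4$, let $N_d$ be the unique $t\in(2,d-1)$ such that
$$F(d-t+1)=(d-t)\beta.$$

This is well defined. The function $u\mapsto F(u+1)/u$ is strictly increasing for $u>0$, since $F$ is strictly convex and $F(1)=0$. It is below $\beta$ at $u=1$ because $2^d<d!$, and above $\beta$ at $u=d-2$ because $(d!)^2>d^d$. The same monotonicity shows that, for $t<d$,
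$$F(d-t+1)\le(d-t)\beta\iff t\ge N_d. \tag{7}$$

**Theorem 4.6 (Isometry threshold).** *Let $d\ge4$.*

- **(I1) Obstruction.** *If $\gamma_-=0$, then $N\ge(\log d)/\kappa>\log d$.*
- **(I2) Existence.** *If $N\ge\max\{3,N_d\}$, then $\gamma_-=0$.*
- **(I3) Equal exponents.** *If all layers have the same exponent, then $\gamma_-=0$ if and only if $L\ge N_d$. For $L<d$ this is the condition*
$$\big((d-L+1)!\big)^d\le(d!)^{d-L}.$$
- **(I4) Location.** *$N_d=\log d+O\big((\log d)^2/d\big)$.*

*Proof.* For (I1), take $r=1$ in (5) and use $T_1=\alpha_*\log d$ and $X(d-1)=\kappa$.

For (I2), set $M=\max\{3,N_d\}$, so that $M\le\min\{N,d-1\}$. By (7), $h_M(M)\le0$. Lemma 4.4 then gives $T_r\le AX(d-r)$ for all integers $r\ge M$.

For $r\le M$, the bound $B_n(p)\le p\log(n+1)$ gives $T_r\le(A/M)\,r\log(d-r+1)$. It suffices to show that
$$\chi(r):=X(d-r)-\frac rM\log(d-r+1)$$
is nonnegative on $[0,M]$. Its endpoint values are $0$ and $-h_M(M)\ge0$. Put $m=d-r+1\ge2$. The trapezoidal bound for the series gives $F''(m-1)\ge m^{-1}+\frac12m^{-2}$. Therefore
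$$\chi''(r)=-F''(m-1)+\frac2{Mm}+\frac r{Mm^2}\le-\frac1{3m}+\frac1{2m^2}<0.$$
Thus $\chi\ge0$, and $\gamma_-=0$.

For (I3), we have $N=L$. If $L\ge N_d>2$, then $L\ge3$ and (I2) applies. If $L<N_d$, take $r=L$ and $p=(1,\dots,1)$. By (7),
$$T_L-AX(d-L)\ge A\big(F(d-L+1)-(d-L)\beta\big)>0.$$

Statement (I4) is Lemma A.1. ∎

**Remark 4.7 (Typical widths).** For equal exponents, the least depth permitting a scaled isometry is $7$ at $d=768$, $9$ at $d=4096$, and $10$ at $d=8192$. It does not depend on the exponent.

### 4.3 Conditioning below the threshold

**Theorem 4.8 (Uniform large-width law).** *There is an absolute constant $d_0$ such that, for all $d\ge d_0$ and every depth and exponent profile,*
$$\Big(1-\frac N{\log d}\Big)_+\le\frac{\gamma_-}{\alpha_*}\le\Big(1-\frac{N-\log N-16}{\log d}\Big)_+. \tag{8}$$
*The least condition number $K=\min\sigma_1(J)/\sigma_d(J)$ over all products, on or off the orbit, satisfies*
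$$d^{\alpha_*}e^{-A}\le K\le\max\big\{1,\ (e^{16}N)^{\alpha_*}d^{\alpha_*}e^{-A}\big\}. \tag{9}$$

*Proof.* Normalize $|\det W_k|=1$, so that $\sigma_d(J)\le1$. Use the largest singular value of the steepest layer and the smallest singular values of the others to get
$$\log\sigma_1(J)\ge\alpha_*\beta-(A-\alpha_*)\kappa=\alpha_*\log d-A\kappa.$$
Since $\kappa<1$, this gives the lower bound in (9). A product of exponent $\gamma_-$ has condition number $d^{\gamma_-}$, so $K\le d^{\gamma_-}$, and the lower bound in (8) follows. The upper bound in (8) is Proposition A.2. Together with $K\le d^{\gamma_-}$, it gives the upper bound in (9). ∎

For a fixed profile, (8) shows that $\mathcal E_d\to[\alpha_*,A]$. If instead $N/\log d\to\tau$, then $\gamma_-/\alpha_*\to(1-\tau)_+$.

## 5. Spectral tails and compressibility of the product

A product that leaves the orbit can spread its energy much more widely than any of its layers.

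**Definition 5.1 (Effective rank, following [15]).** For $0<\varepsilon<1$, let $R_\varepsilon(J)$ be the least $r$ with $\sum_{i\le r}\sigma_i(J)^2\ge(1-\varepsilon)\|J\|_F^2$.

**Theorem 5.2 (Largest effective rank).** *Fix $\varepsilon$ and $\alpha_1,\dots,\alpha_L$ with $A>1/2$. As $d\to\infty$, the maximum over all chains with these exponents satisfies*
$$\max R_\varepsilon(J)\asymp
\begin{cases}
d,&\alpha_*<1/2,\\
d\,(\log d)^{-1/(2A-1)},&\alpha_*=1/2,\\
d^{\,2(A-\alpha_*)/(2A-1)},&\alpha_*>1/2.
\end{cases}$$

*Proof.* Rescale so that $\sigma_i(W_k)=(d/i)^{\alpha_k}\ge1$. Put
$$Z=\sum_{i=1}^d(d/i)^{2\alpha_*},\qquad \varrho=(d^{2A}/Z)^{1/(2A-1)}.$$
In the three cases, $Z$ has order $d$, $d\log d$ and $d^{2\alpha_*}$ respectively. The claim is therefore $\max R_\varepsilon\asymp\varrho$. Note that $\varrho\le d$ and $\varrho\to\infty$.

*Upper bound.* No layer contracts any vector, so $\|J\|_F^2\ge Z$. Weyl's inequality, which is (2) with $n=1$, gives
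$$\sigma_i(J)\le\prod_k\sigma_{\lceil i/L\rceil}(W_k)\le(Ld/i)^A.$$
The fraction of energy beyond rank $r$ is thus at most $L^{2A}(\varrho/r)^{2A-1}/(2A-1)$. Hence $R_\varepsilon(J)=O(\varrho)$.

*Lower bound.* Choose $0<\eta\le1/(2L)$ with $L\,16^A\eta^{2A-1}\le(1-\varepsilon)/2$, and let $r=\lfloor\eta\varrho\rfloor$. Reserve $L$ disjoint blocks of $r$ coordinates. Take $W_k$ diagonal, with its $r$ largest singular values on block $k$ and its $(L-1)r$ smallest on the other blocks. Place its remaining singular values in decreasing order on the unreserved coordinates.

The $(L-1)r$ smallest singular values of $W_k$ are at most $2^{\alpha_k}$. So the energy of $J$ on the reserved blocks is at most $L4^AZ$. The other diagonal entries of $J$ are $(d/i)^A$ for $r<i\le d-(L-1)r$. This range contains $r<i\le2r$, so their energy $S$ satisfies
$$S\ge r(d/2r)^{2A}\ge4^{-A}\eta^{1-2A}Z.$$
Each of these entries has square at most $(d/r)^{2A}\le4^AS/r$. Consequently, any $j$ singular directions carry an energy fraction of at most
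$$\frac{L4^AZ}{S}+\frac{4^Aj}{r}\le\frac{1-\varepsilon}2+\frac{4^Aj}{r}.$$
It follows that $R_\varepsilon(J)\ge\frac12(1-\varepsilon)4^{-A}r$. ∎

**Remark 5.3 (Compressibility is not preserved).** Two layers of exponent one each have effective rank bounded independently of $d$. By (8), so does every product of them that lies on the orbit. Off the orbit, their product can have effective rank of order $d^{2/3}$, and no larger.

## 6. Conclusion

The spectra attainable by a power-law chain are exactly those allowed by the determinant identity and the Thompson–Freede inequalities. Those on the orbit form the interval of Theorem 4.2, which reaches isometry at effective depth $\log d+o(1)$.

These results describe what the layer spectra permit. They do not predict which singular vectors training selects. They are stable under fitting error: if each $\ell(W_k)$ changes by at most $\eta_k$ in the maximum norm, then (H2) and Weyl's perturbation bound show that $\mathcal H$ moves by at most $\sum_k\eta_k$ in the corresponding Hausdorff distance.

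### 6.1 Relation to balancedness and exponent rigidity

A balanced chain [2] satisfies $W_{k+1}^\top W_{k+1}=W_kW_k^\top$, and hence $J^\top J=(W_1^\top W_1)^L$. It realizes the upper endpoint $\gamma=A$.

The lower endpoint does not depend on the order of the layers. By Theorem 4.6, a sufficiently long chain whose exponents alternate between $1/2$ and $1$ can compose to a scaled isometry. Perfect end-to-end conditioning therefore does not force the exponents to vary slowly. It cannot replace the local interface hypotheses in the rigidity theorem of [15].

## Appendix A. Large-width estimates

We use Stirling's formula in the forms $\kappa=1+O((\log d)/d)$ and $F'(t)=\log t+O(1/t)$.

**Lemma A.1 (Location of the critical depth).** $N_d=\log d+O((\log d)^2/d)$.

*Proof.* Uniformly for $2\le t\le2\log d$,
$$X(d-t)=F(d)-F(d-t)-t\beta=t+O((\log d)^2/d).$$
Hence
$$F(d-t+1)-(d-t)\beta=\log(d-t+1)-X(d-t)=\log d-t+O((\log d)^2/d).$$
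The left side changes sign within $O((\log d)^2/d)$ of $\log d$, and its only zero with $t<d$ is $N_d$. ∎

**Proposition A.2 (Upper bound for the least exponent).** *The upper bound in (8) holds for all sufficiently large $d$, uniformly in the profile.*

*Proof.* For $N\le16$ it follows from $\gamma_-\le\alpha_*$. For $N\ge\log d+1$, Theorem 4.6(I2) and Lemma A.1 give $\gamma_-=0$. So assume $16\le N\le\log d+1$. Take $d$ large enough that $N(1-\kappa)\le1$ and $2N\le d$ throughout this range.

Let $r_0=\lfloor d/4\rfloor$. For an integer $1\le r\le r_0$, put $n=d-r$ and $u=\log(d/r)$. For $0<t\le r$,
$$B_n(t)\le\int_0^n\log(1+t/y)\,dy=n\log(1+t/n)+t\log(1+n/t)\le t\big(1+\log(d/t)\big).$$
Also,
$$X(n)=\sum_{i=n+1}^d(\log i-\beta)\ge r\big(\kappa+\log(1-r/d)\big)\ge r(\kappa-2e^{-u}),$$
$$X(r)\ge r(\beta-\log r)\ge r(u-1).$$
The first two estimates, with $t=r/N$, give
$$\frac{Nh_N(r)}r\le G(u):=u+2+\log N-N+2Ne^{-u}.$$

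Set $\theta=1-(N-\log N-4)/\log d$, which lies in $(0,1]$. The function $G$ is convex. Since $N\ge16$,
$$G(\log4)=\log4+2+\log N-N/2<-1.$$
At the other endpoint,
$$G(\log d)=\theta\log d-2+2N/d\le\theta(\log d-1).$$
Hence $G(u)\le\theta(u-1)$ on $[\log4,\log d]$. By Lemma 4.4,
$$T_r-AX(d-r)\le\alpha_*Nh_N(r)\le\alpha_*\theta X(r)\qquad(1\le r\le r_0).$$

At $r=r_0$ we have $\log4\le u\le\log4+1$. Since $G'\le1$, this gives $G(u)<0$, so $h_N(r_0)<0$. By Lemma 4.4, the numerators in (5) are nonpositive for all $r\ge r_0$. Therefore $\gamma_-\le\alpha_*\theta$, which implies the upper bound in (8). ∎
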